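\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sig}{sig}

\title{Existence of structured strong linearizations\\ of rational matrices of even degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G(\lam)$ be an $n\times n$ symmetric, skew-symmetric, $T$-even, $T$-odd, Hermitian, skew-Hermitian, para-Hermitian or para-skew-Hermitian rational matrix, with $r$ finite poles and a polynomial part of degree $m\ge1$. The structured strong linearizations of Das and Alam require an odd $m$ or a nonsingular leading coefficient. For even $m$ and an arbitrary leading coefficient, we prove that a structured strong linearization of size $mn+r$ exists if and only if the nullity of $G$ is even and, in the $T$-even and $T$-odd cases, each positive partial multiplicity at infinity occurs an even number of times. We also characterize when such a pencil can have $G$ as a Schur complement. This costs nothing for skew-symmetric, $T$-even and $T$-odd matrices. It requires a gap condition at infinity for symmetric matrices and a sign condition for the four remaining structures. We deduce exact criteria for structured Rosenbrock strong linearizations: always for skew-symmetric, $T$-even and $T$-odd matrices, and for the other structures when the output matrix of a minimal realization has rank $n$.
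\end{abstract}

\section{Introduction}

Rational matrices with a symmetry occur in vibration analysis and as transfer functions of linear systems; see \cite{DA,DQV} and the literature cited there. Their zeros and poles are computed from a linearization, which should have the same symmetry. We treat the eight structures considered in \cite{DA}. Fix $\star\in\{T,*\}$ and $\eps,\eta\in\{\pm1\}$. For an expansion $X(\lam)=\sum_k\lam^kX_k$ at infinity, put $X^\sharp(\lam):=\sum_k(\eps\lam)^kX_k^\star$. We call $G$ \emph{structured} if $G^\sharp=\eta G$:
\[
\begin{array}{c|l|l}
(\eps,\eta)&\star=T&\star=*\\ \hline
(1,1)&\text{symmetric}&\text{Hermitian}\\
(1,-1)&\text{skew-symmetric}&\text{skew-Hermitian}\\
(-1,1)&T\text{-even (Hamiltonian)}&\text{para-Hermitian}\\
(-1,-1)&T\text{-odd (skew-Hamiltonian)}&\text{para-skew-Hermitian}
\end{array}
\]

Let $G(\lam)=\sum_{j=0}^m\lam^jA_j+C(\lam E-A)^{-1}B$ be $n\times n$, with a minimal realization of order $r$. Das and Alam \cite{DA} constructed structured Rosenbrock strong linearizations of size $mn+r$ when $m$ is odd or $A_m$ is nonsingular. The same alternative appears for symmetric matrices in \cite{DMQ}, and the recent Fiedler-like constructions of \cite{BB} retain the corresponding hypothesis. Dopico, Quintana and Van Dooren \cite{DQV} obtained self-conjugate \emph{strongly minimal} linearizations without such hypotheses, but these are in general not strong linearizations.

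Some restriction is unavoidable, already for matrix polynomials of even degree. An obstruction from the infinite elementary divisors of alternating polynomials was found in \cite{M4a}, and a parity obstruction for singular polynomials in \cite{DDM}. Skew-symmetric polynomials are studied in \cite{M4b}. Our necessary conditions for strong linearizations are the rational counterparts of these obstructions. The main task is to prove sufficiency in the presence of poles.

Our aim is to decide the case left open in \cite{DA}: even $m$ and singular $A_m$. We distinguish three notions (Definition~\ref{def:lin}),
\[
\text{Schur}\ \Longrightarrow\ \text{Rosenbrock strong \cite{DA}}\ \Longrightarrow\ \text{strong \cite{ADMZ}}.
\]
A Schur linearization has $G$ itself as a Schur complement. Let $\rho$ be the normal rank of $G$, let $p:=n-\rho$, and let $0=t_1\le\dots\le t_\rho$ be the invariant orders at infinity of $\lam^{-m}G$. For even $m$, a structured linearization of size $mn+r$ exists exactly under the following conditions.
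\[
\begin{array}{l|l|l}
\text{structure}&\text{strong}&\text{Schur}\\ \hline
\text{skew-symmetric}&p\text{ even}&p\text{ even}\\
T\text{-even},\ T\text{-odd}&p\text{ even, \eqref{pair}}&p\text{ even, \eqref{pair}}\\
\text{symmetric}&p\text{ even}&p\text{ even, \eqref{gap}}\\
\star=*,\text{ or real symmetric over }\mathbb R&p\text{ even}&p\text{ even, \eqref{sign}}
\end{array}
\]
Here \eqref{pair} says that each positive $t_i$ occurs an even number of times, and \eqref{gap} says that $\rho-i$ is even whenever $t_{i+1}-t_i\ge m$. Condition \eqref{sign} consists of inequalities for the signs of $G$ at infinity. If $p$ is odd, the table holds for the size $mn+r-1$ with ``$p$ even'' deleted.

The first two rows also settle the existence of Rosenbrock strong linearizations. For the last two rows we settle it when $\rank C=n$, and we show that the Rosenbrock and strong notions can give different answers. When $0<\rank C<n$ in these two rows, we obtain only a necessary condition (the strong column) and a sufficient condition (the Schur column) for the Rosenbrock notion.

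Section~2 fixes the definitions. Section~3 reduces the existence of Schur linearizations to a problem at infinity, and Section~4 proves the criteria above. Section~5 treats eigenvectors, minimal bases and the Cauchy--Maslov index.

\textbf{Notation.} We work over $\mathbb C$. Everything said about Hermitian matrices also holds for real symmetric matrices, with all data real. A congruence is a map $\LL\mapsto S^\star\LL S$ with $S$ constant and nonsingular. We write $\sig$ for the signature and $|D|$ for the size of a square matrix $D$. Empty blocks are allowed.

\section{Basic results}

The substitutions $iG(\lam)$, $G(i\lam)$ and $iG(i\lam)$ turn skew-Hermitian, para-Hermitian and para-skew-Hermitian matrices, respectively, into Hermitian ones. They respect all the definitions below. So for $\star=*$ we consider only Hermitian matrices.

\textbf{Assumption.} \emph{The matrix $G=P+G_{sp}$ is structured and $n\times n$, where $P=\sum_{j=0}^m\lam^jA_j$, $m\ge1$ and $A_m\ne0$. The realization $G_{sp}=C(\lam E-A)^{-1}B$ is minimal of order $r$, with $E$ nonsingular.}

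Put $\mathcal S:=\left[\begin{smallmatrix}P&C\\B&A-\lam E\end{smallmatrix}\right]$. Two matrices are \emph{equivalent at infinity} if they differ by biproper left and right factors. The integers $t_i$ are defined by the equivalence at infinity of $\lam^{-m}G$ and $\diag(\lam^{-t_1},\dots,\lam^{-t_\rho})\oplus0$. The positive $t_i$ are the partial multiplicities of $G$ at infinity. Set $\nu_t:=\#\{i:t_i=t\}$. Let $\kappa_1\le\dots\le\kappa_p$ be the right minimal indices of $G$. By the structure, they are also its left minimal indices. The \emph{infinite multiplicities} of a pencil are the degrees of its infinite elementary divisors.

\begin{definition}\label{def:lin}
Consider an irreducible system matrix
\[
\LL(\lam)=\mat{L(\lam)&\cC\\ \cB&H-\lam K},
\]
where $L$ is a pencil of size $n+s$, $s\ge0$, the blocks $\cB,\cC$ are constant, and $K$ is $r\times r$ and nonsingular. Let $\GG:=L+\cC(\lam K-H)^{-1}\cB$, and suppose that
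\begin{equation}\label{inf}
\lam^{-1}\GG\ \text{ and }\ I_s\oplus\lam^{-m}G\ \text{ are equivalent at infinity.}
\end{equation}
\begin{itemize}
\item[(a)] $\LL$ is a \emph{strong linearization} of $G$ if $\GG$ is unimodularly equivalent to $I_s\oplus G$.
\item[(b)] $\LL$ is a \emph{Rosenbrock strong linearization} of $G$ if $(U\oplus U_0)\LL(V\oplus V_0)=I_s\oplus\mathcal S$ for some unimodular $U,V$ and constant nonsingular $r\times r$ matrices $U_0,V_0$.
\item[(c)] $\LL$ is a \emph{Schur linearization} of $G$ if
\[
\LL=\mat{L_{11}&L_{12}&\cC_1\\L_{21}&L_{22}&0\\ \cB_1&0&H-\lam K},
\]
where $L_{22}$ is $s\times s$ and unimodular, and the Schur complement of $L_{22}\oplus(H-\lam K)$ in $\LL$ is $G$.
\end{itemize}
\end{definition}

Part (a) is the notion of \cite{ADMZ}, normalized as in \cite{DA}. Part (b) is the definition used in \cite{DA}, where $s=(m-1)n$. Part (c) is modelled on the structured pencils of \cite[Section~4]{DA}.

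We use the following known facts.
\begin{itemize}
\item[(F1)] The finite zeros and poles of the transfer function of an irreducible system matrix, with their multiplicities, are the finite eigenvalues of the system matrix and of its state matrix, respectively. Two minimal realizations of $G_{sp}$ differ by constant nonsingular transformations of the state rows and columns \cite{Kai,Ros}.
\item[(F2)] If $G$ has $\zeta$ finite zeros, counted with multiplicity, then $\zeta+\sum t_i+2\sum\kappa_i=r+m\rho$. This is the index sum theorem \cite{VVK}.
\item[(F3)] There is a minimal realization $G_{sp}=B_0^\star\Theta(\lam)^{-1}B_0$ in which $\Theta$ is a structured pencil with nonsingular leading coefficient \cite[Section~4]{DA}, \cite{DMQ,DQV}.
\item[(F4)] Every structured pencil is congruent to $\bigl(\bigoplus_i\mathcal K_{e_i}\bigr)\oplus\LL_f\oplus N$ \cite{LR,Th}. Here $\LL_f$ has a nonsingular leading coefficient, $N$ is unimodular, the $e_i$ are the minimal indices, and
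\[
\mathcal K_e=\mat{0&\eta\Lambda_e^\sharp\\ \Lambda_e&0},\qquad \Lambda_e=\lam\mat{I_e&0}-\mat{0&I_e}.
\]
\item[(F5)] An irreducible linear system matrix is \emph{strongly minimal} if the state rows and the state columns of its leading coefficient have full rank. It then has the same minimal indices as its transfer function \cite[Theorem~2.9]{DQV}.
\end{itemize}

\begin{lemma}\label{lem:basic}
\emph{(a)} If $\GG$ has normal rank $s+\rho$, then \eqref{inf} holds if and only if the infinite multiplicities of $\LL$ are the positive $t_i$.

\emph{(b)} Schur linearizations are Rosenbrock strong linearizations, and these are strong linearizations.

\emph{(c)} If a structured strong linearization has minimal indices $\kappa_1',\dots,\kappa_p'$, then
$s=(m-1)\rho+2\sum_i(\kappa_i'-\kappa_i)$.
\end{lemma}

\begin{proof}
(a) The matrix $\lam^{-1}\LL$ is proper and $\lam^{-1}(H-\lam K)$ is biproper. Hence $\lam^{-1}\LL$ is equivalent at infinity to $\lam^{-1}\GG\oplus I_r$. Its positive invariant orders are the infinite multiplicities of $\LL$.

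(b) For a Schur linearization, separating polynomial and strictly proper parts gives $P=L_{11}-L_{12}L_{22}^{-1}L_{21}$ and $G_{sp}=\cC_1(\lam K-H)^{-1}\cB_1$. Take $U_0,V_0$ from (F1), and
\[
U=\mat{0&L_{22}^{-1}\\I&-L_{12}L_{22}^{-1}},\qquad V=\mat{0&I\\I&-L_{22}^{-1}L_{21}}.
\]
For the second implication, taking Schur complements in Definition~\ref{def:lin}(b) gives $U\GG V=I_s\oplus G$.

(c) By (F1), (F4) and (a), $n+s+r=\sum(2\kappa_i'+1)+\zeta+\sum t_i$. Now apply (F2). (Compare \cite[Section~5]{ADMZ2}.)
\end{proof}

\section{Schur linearizations}

\subsection{Structured matrices at infinity}

In this subsection the entries of matrices are meromorphic at infinity, and the terms proper, strictly proper and biproper have their usual meaning. A \emph{block monomial} is a finite direct sum $\bigoplus_k\lam^kD_k$ in which each $D_k$ is constant and nonsingular, with $D_k^\star=\eta\eps^kD_k$. A block monomial is structured, and its inverse is again a block monomial. We write
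\[
\Phi\preceq\Psi\quad\text{if}\quad \Phi-X^\sharp\Psi X\ \text{ is strictly proper for some proper }X.
\]
This relation is transitive and compatible with direct sums. It is unaffected by deleting strictly proper diagonal blocks of a block monomial on either side.

The next lemma is the usual Jordan splitting of a form over a valuation ring.

\begin{lemma}\label{lem:nf}
Every structured $\Phi$ can be written as $X^\sharp(\Delta_\Phi\oplus0)X$, with $X$ biproper and $\Delta_\Phi$ a block monomial. The size of the block of degree $k$ is the number of invariant orders of $\Phi$ at infinity that equal $-k$.
\end{lemma}

\begin{proof}
Let $\Phi\neq0$ have leading term $\lam^kD$, so that $D^\star=\eta\eps^kD$. After a congruence, $D=D_k\oplus0$ with $D_k$ nonsingular. Partition $\Phi$ accordingly. Since $\Phi_{11}^{-1}\Phi_{12}$ is proper, block elimination is a biproper congruence. It gives $\Phi_{11}\oplus\Phi'$ with $\Phi'=O(\lam^{k-1})$.

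Write $\Omega=\lam^kD_k$ and $\Phi_{11}=\Omega(I+Y)$, where $Y$ is strictly proper. The structure gives $Y^\sharp\Omega=\Omega Y$. Hence the binomial series $Z=(I+Y)^{1/2}$ satisfies $Z^\sharp\Omega Z=\Phi_{11}$. Apply induction to $\Phi'$. The last assertion is the uniqueness of the invariant orders.
\end{proof}

We fix one $\Delta_\Phi$ for each $\Phi$. In particular, $\Delta_G^{-1}$ has a block of degree $t-m$ and size $\nu_t$ for each $t\ge0$.

\begin{lemma}\label{lem:rec}
Let $\Phi$ be structured. If $x$ is a matrix such that $\Phi x$ is proper, then $\eta x^\sharp\Phi x\preceq\Delta_\Phi^{-1}$. For some such $x$ we have $\eta x^\sharp\Phi x=\Delta_\Phi^{-1}$.
\end{lemma}

\begin{proof}
With $X$ as in Lemma~\ref{lem:nf}, we have $(\Delta_\Phi\oplus0)Xx=\left[\begin{smallmatrix}Y\\0\end{smallmatrix}\right]$ with $Y$ proper. Then $\eta x^\sharp\Phi x=Y^\sharp\Delta_\Phi^{-1}Y$. The choice $x=X^{-1}\left[\begin{smallmatrix}\Delta_\Phi^{-1}\\0\end{smallmatrix}\right]$ gives $Y=I$.
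\end{proof}

\begin{lemma}\label{lem:real}
Let $\Psi=\bigoplus_{k\ge0}\lam^kD_k$ be a block monomial, let $X$ be proper, and let $Q$ be the polynomial part of $X^\sharp\Psi X$. There are a structured unimodular pencil $N=N_0+\lam N_1$ and a constant $W$ such that $Q=W^\star N^{-1}W$ and $N$ has the infinite multiplicity $k+1$ exactly $|D_k|$ times, for each $k\ge0$. If $X(\infty)$ has full row rank, then so does $\mat{N_1&W}$.
\end{lemma}

\begin{proof}
First let $\Psi=\lam^kD$ and $X=\sum_{a\ge0}\lam^{-a}X_a$. Let $W$ be the block column with entries $X_0,\dots,X_k$. Define $\mathcal H=(\mathcal H_{ab})_{a,b=0}^k$ by $\mathcal H_{ab}=\eps^a\lam^{k-a-b}D$ for $a+b\le k$, and $\mathcal H_{ab}=0$ otherwise. Then $Q=W^\star\mathcal HW$ and $\mathcal H^\sharp=\eta\mathcal H$.

Moreover $\mathcal H=\mathcal H(0)(I-\lam Z)^{-1}$, where $Z$ is the lower block shift and $\mathcal H(0)$ is block antidiagonal and nonsingular. So $N:=\mathcal H^{-1}=(I-\lam Z)\mathcal H(0)^{-1}$ has the required properties. The range of $N_1$ consists of all vectors whose block number $0$ vanishes, and block number $0$ of $W$ is $X(\infty)$.

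For general $\Psi$, take the direct sum of the pencils $N$ and stack the matrices $W$.
\end{proof}

\subsection{A criterion at infinity}

Let $\LL$ be a structured pencil and $T$ a constant matrix with $n$ columns. We say that $(\LL,T)$ \emph{represents} $G$ if $\mat{\LL(\lam)&T}$ has full row rank for all $\lam\in\mathbb C$, the matrix
\[
\mathfrak B(\LL,T):=\mat{\LL&T\\T^\star&0}
\]
is regular, and the trailing $n\times n$ block of its inverse is $-G$.

This property is invariant under $(\LL,T)\mapsto(S^\star\LL S,S^\star T)$. It forces $\rank T=n$, so we can always arrange that $T=\left[\begin{smallmatrix}I_n\\0\end{smallmatrix}\right]$. For this $T$, it says precisely that $\LL$ is an irreducible system matrix with transfer function $G$, whose state matrix is the trailing block. Thus every structured Schur linearization gives such a pair. For a pair representing $G$, each $u$ determines a unique $x$ with $T^\star x=u$ and $\LL x=TGu$. Also,
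\begin{equation}\label{port}
\LL x=Ty,\quad u=T^\star x\qquad\Longrightarrow\qquad y=Gu,\quad x^\sharp\LL x=u^\sharp Gu.
\end{equation}

\begin{remark}\label{rem:elim}
Suppose that we take the Schur complement in $\mathfrak B(\LL,T)$ of a unimodular principal block of $\LL$. This preserves regularity and the trailing block of the inverse. It also preserves the full rank, at every $\lam$, of the rows other than the last $n$. Hence two pairs that reduce to the same matrix in this way either both represent $G$ or both fail to.
\end{remark}

\begin{lemma}\label{lem:shape}
Suppose that $(\LL,T)$ represents $G$ and that the infinite multiplicities of $\LL$ are the positive $t_i$. Then $\LL$ is congruent to a structured Schur linearization of $G$.
\end{lemma}

\begin{proof}
Take $T=\left[\begin{smallmatrix}I_n\\0\end{smallmatrix}\right]$. The state matrix is regular and structured. By (F4) we may assume that it is $L_{22}\oplus(H-\lam K)$, with $L_{22}$ unimodular and $K$ nonsingular. By (F1), $|K|=r$.

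Let $\cB_0+\lam\cB'$ be the $(3,1)$ block of $\LL$. Add the third block column, multiplied by $K^{-1}\cB'$, to the first, and perform the adjoint row operation. This congruence makes the $(3,1)$ and $(1,3)$ blocks constant. It changes neither the state matrix nor the transfer function. The result has the shape in Definition~\ref{def:lin}(c). It is irreducible for the state matrix $H-\lam K$, and its $\GG$ has normal rank $s+\rho$. Lemma~\ref{lem:basic}(a) gives \eqref{inf}.
\end{proof}

Call a block monomial \emph{admissible} if it has a block of degree $t-1$ and size $\nu_t$ for each $t\ge1$, and no other blocks.

\begin{theorem}\label{thm:local}
The matrix $G$ has a structured Schur linearization of size $n+s+r$ if and only if
\begin{equation}\label{size}\tag{Size}
s=(m-1)\rho+2h\ \text{ for an integer }h\ge0,\ \text{ with }h=0\text{ if }p=0,
\end{equation}
and $\Delta_G^{-1}\preceq\Psi$ for some admissible $\Psi$. In that case the minimal indices of the linearization can be prescribed as $\kappa_i+h_i$, for any integers $h_i\ge0$ with sum $h$.
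\end{theorem}

\begin{proof}
\emph{Necessity.} Let $\LL$ be such a linearization and $T=\left[\begin{smallmatrix}I_n\\0\end{smallmatrix}\right]$. The map $x\mapsto T^\star x$ is an isomorphism between the right null spaces of $\LL$ and $G$, and it does not raise degrees. So $\sum\kappa_i'\ge\sum\kappa_i$, and Lemma~\ref{lem:basic}(c) gives \eqref{size}.

By Lemma~\ref{lem:rec}, choose $u$ with $Gu$ proper and $\eta u^\sharp Gu=\Delta_G^{-1}$. Choose $x$ with $T^\star x=u$ and $\LL x=TGu$. Then \eqref{port} and Lemma~\ref{lem:rec} give
\[
\Delta_G^{-1}=\eta x^\sharp\LL x\preceq\Delta_\LL^{-1}.
\]
By Lemma~\ref{lem:basic}(a), deleting the block of degree $-1$ from $\Delta_\LL^{-1}$ leaves an admissible block monomial.

\emph{Sufficiency.} We start from a strongly minimal pencil of the kind introduced in \cite{DQV}, and then replace its part at infinity.

\emph{Step 1: the starting pencil.} The polynomial $Q_0:=\eps\sum_{j\ge2}\lam^{j-2}A_j$ is structured. Apply Lemma~\ref{lem:nf} to $Q_0$, and keep only the blocks of nonnegative degree and the corresponding rows of $X$. Lemma~\ref{lem:real} then gives $Q_0=W^\star M^{-1}W$, where $M=M_0+\lam M_1$ is structured and unimodular and $\mat{M_1&W}$ has full row rank. With $B_0$ and $\Theta$ from (F3), put
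\[
\LL_0:=\mat{A_0+\lam A_1&\eta\eps\lam W^\star&\eta B_0^\star\\ \lam W&-\eta M&0\\ B_0&0&-\eta\Theta},\qquad T:=\mat{I_n\\0\\0}.
\]
This pencil is structured and irreducible. Its transfer function is $A_0+\lam A_1+\eps\lam^2Q_0+G_{sp}=G$. The matrix $\mat{\lam^{-1}\LL_0&T}$ has full row rank at infinity. Hence $\LL_0$ is strongly minimal, and by (F5) its minimal indices are the $\kappa_i$.

By (F4), after a congruence of the pair we have
\[
\LL_0=\LL_1\oplus N,\qquad \LL_1=\mathcal K_{\kappa_1}\oplus\dots\oplus\mathcal K_{\kappa_p}\oplus\LL_f,\qquad T=\mat{T_1\\T_N}.
\]
Let $Q:=T_N^\star N^{-1}T_N$. This is a structured matrix polynomial.

\emph{Step 2: $Q\preceq\Delta_G^{-1}$.} Put $x_0=\left[\begin{smallmatrix}0\\N^{-1}T_N\end{smallmatrix}\right]$. Then $y_0:=\LL_0x_0$ is constant and $\eta x_0^\sharp\LL_0x_0=Q$. Since $\mat{\lam^{-1}\LL_0&T}$ has a proper right inverse, we can write $y_0=\LL_0f+Ty$ with $f$ strictly proper and $y$ proper.

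Set $x=x_0-f$ and $u=T^\star x$, so that $\LL_0x=Ty$. By \eqref{port}, $Gu=y$ is proper. Lemma~\ref{lem:rec} gives $\eta x^\sharp\LL_0x=\eta u^\sharp Gu\preceq\Delta_G^{-1}$. The difference
\[
x^\sharp\LL_0x-x_0^\sharp\LL_0x_0=-f^\sharp y_0-\eta y_0^\sharp f+f^\sharp\LL_0f
\]
is strictly proper, which proves the claim.

\emph{Step 3: the infinite multiplicities.} By transitivity, $Q\preceq\Psi$. Lemma~\ref{lem:real} gives $Q=W'^\star N'^{-1}W'$, where $N'$ is a structured unimodular pencil whose infinite multiplicities are the positive $t_i$. Replace $(N,T_N)$ by $(N',W')$. Eliminating $N$ from the old bordered matrix, or $N'$ from the new one, gives
\[
\mat{\LL_1&T_1\\T_1^\star&-Q}.
\]
By Remark~\ref{rem:elim}, the new pair represents $G$.

\emph{Step 4: the minimal indices.} The block $\mathcal K_{e+1}$ arises from $\mathcal K_e$ by adding two coordinates. Its principal block on these coordinates is $J=\left[\begin{smallmatrix}0&-\eta\\-1&0\end{smallmatrix}\right]$, and only one of them is coupled to the old coordinates. As $J^{-1}$ has zero diagonal, the Schur complement of $J$ is $\mathcal K_e$.

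We may therefore replace $\mathcal K_e$ by $\mathcal K_{e+1}$ and insert two zero rows in $T$. By Remark~\ref{rem:elim}, the pair still represents $G$. Do this $h_i$ times in the $i$th singular block. Lemma~\ref{lem:shape} turns the result into a structured Schur linearization, and Lemma~\ref{lem:basic}(c) gives its size.
\end{proof}

For $s=(m-1)n$, condition \eqref{size} says that $(m-1)p$ is even. If $m$ is even and $p$ is odd, it holds for $s=(m-1)n-1$. The next result recovers the existence statements of \cite{DA}.

\begin{corollary}\label{cor:easy}
If $m$ is odd, or if $\rank A_m=\rho$, then $G$ has a structured Schur linearization for every $s$ satisfying \eqref{size}.
\end{corollary}

\begin{proof}
If $\rank A_m=\rho$, all $t_i$ vanish. Then $\Delta_G^{-1}$ is strictly proper, and the empty $\Psi$ works. If $m=2k+1$, let $\Psi'=\eps^k\lam^{2k}\Delta_G^{-1}$ and $X=\lam^{-k}I$. Then $X^\sharp\Psi'X=\Delta_G^{-1}$. Deleting the block of degree $-1$ makes $\Psi'$ admissible.
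\end{proof}

\section{Structure-preserving strong linearizations}

Throughout this section $m$ is even.

\subsection{Skew-symmetric, $T$-even and $T$-odd linearizations}

Consider the condition
\begin{equation}\label{pair}\tag{Pair}
\nu_t\text{ is even for every }t\ge1.
\end{equation}
By Lemma~\ref{lem:nf}, it holds automatically when $G$ is skew-symmetric.

\begin{theorem}\label{thm:alt}
Let $G$ be skew-symmetric, $T$-even or $T$-odd, and let $s\ge(m-1)\rho$. The following are equivalent.
\begin{itemize}
\item[(a)] $G$ has a structured Schur linearization of size $n+s+r$.
\item[(b)] $G$ has a structured Rosenbrock strong linearization of that size.
\item[(c)] $G$ has a structured strong linearization of that size.
\item[(d)] Conditions \eqref{size} and \eqref{pair} hold.
\end{itemize}
If \eqref{pair} fails, $G$ has no structured strong linearization of any size.
\end{theorem}

\begin{proof}
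Lemma~\ref{lem:basic} gives (a)$\Rightarrow$(b)$\Rightarrow$(c), and shows that (c) implies \eqref{size}.

Let $\LL$ be a structured strong linearization of any size, and let $t\ge1$. Then $\Delta_G$ has a block $\lam^{m-t}D$ and $\Delta_\LL$ has a block $\lam^{1-t}D'$, both of size $\nu_t$. We have $D^T=\eta\eps^tD$ and $D'^T=\eta\eps^{t-1}D'$. For each of the three structures, at least one of these nonsingular matrices is skew-symmetric. So \eqref{pair} holds.

Assume (d). A nonsingular complex matrix $D$ of even size with $D^T=\eta\eps^kD$ is congruent to $J_k:=\left[\begin{smallmatrix}0&I\\\eta\eps^kI&0\end{smallmatrix}\right]$. We may thus assume that, for $t\ge m$, the block of size $\nu_t$ of $\Delta_G^{-1}$ is $\lam^{t-m}J_{t-m}$. The blocks with $t<m$ are strictly proper.

Let $\Psi=\bigoplus_{t\ge1}\lam^{t-1}J_{t-1}$, where $|J_{t-1}|=\nu_t$. This block monomial is admissible. For $X=I\oplus\lam^{1-m}I$,
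\[
X^\sharp(\lam^{t-1}J_{t-1})X=\lam^{t-m}J_{t-m}.
\]
Hence $\Delta_G^{-1}\preceq\Psi$, and Theorem~\ref{thm:local} gives (a).
\end{proof}

\subsection{Symmetric and Hermitian Schur linearizations}

Now $\eps=\eta=1$. Up to congruence, every block monomial is diagonal. Its entries are of the form $\lam^k$ in the symmetric case and $\pm\lam^k$ in the Hermitian case. For such a matrix $\Phi$, let $\Phi_j$ be the principal submatrix formed by the diagonal entries of degree at least $j$.

The following lemma is an analogue of O'Meara's theorem on representations of quadratic lattices over non-dyadic local fields \cite{OM}. Appendix~\ref{app} contains a direct proof.

\begin{lemma}\label{lem:rep}
Let $\Phi,\Psi$ be diagonal as above, and suppose that $w_j:=|\Psi_j|-|\Phi_j|\ge0$ for all $j\ge0$.

\emph{(a)} In the symmetric case, $\Phi\preceq\Psi$ if and only if $\deg\det\Phi_j\equiv\deg\det\Psi_j\pmod2$ for every $j\ge0$ with $w_j=0$.

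\emph{(b)} In the Hermitian case, $\Phi\preceq\Psi$ if and only if $|\sig\Psi_j(\omega)-\sig\Phi_j(\omega)|\le w_j$ for every $j\ge0$ and $\omega=\pm1$.
\end{lemma}

For symmetric $G$, consider the condition
\begin{equation}\label{gap}\tag{Gap}
\rho-i\text{ is even whenever }1\le i<\rho\text{ and }t_{i+1}-t_i\ge m.
\end{equation}
For Hermitian $G$, write $\Delta_G=\diag(\sigma_i\lam^{m-t_i})$ with $\sigma_i=\pm1$. These signs play the role of the sign characteristic at infinity of a Hermitian matrix polynomial \cite{MNTX}. Consider the condition that there exist $\tau_i=\pm1$ such that, for all $j\ge0$ and $\omega=\pm1$,
\begin{equation}\label{sign}\tag{Sign}
\Bigl|\sum_{t_i>j}\tau_i\omega^{t_i-1}-\sum_{t_i\ge j+m}\sigma_i\omega^{t_i}\Bigr|\le\#\{i:\ j<t_i<j+m\}.
\end{equation}

\begin{theorem}\label{thm:sym}
A symmetric (respectively, Hermitian) $G$ has a structured Schur linearization of size $n+s+r$ if and only if \eqref{size} and \eqref{gap} (respectively, \eqref{sign}) hold.
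\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:local} and Lemma~\ref{lem:rep} with $\Phi=\Delta_G^{-1}$. Up to congruence, the admissible matrices are $\Psi=\diag(\tau_i\lam^{t_i-1})_{t_i\ge1}$, with all $\tau_i=1$ in the symmetric case. The entries of $\Phi_j$ are indexed by $t_i\ge j+m$, and those of $\Psi_j$ by $t_i>j$. So $w_j=\#\{i:j<t_i<j+m\}$, and Lemma~\ref{lem:rep}(b) is exactly \eqref{sign}.

In the symmetric case, suppose that $w_j=0$. Then the two index sets coincide, and the degrees of the determinants differ by $(m-1)|\Phi_j|$. As $m-1$ is odd, Lemma~\ref{lem:rep}(a) asks that $|\Phi_j|$ be even. Since $t_1=0$, the nonempty index sets that arise in this way are precisely the sets $\{i+1,\dots,\rho\}$ with $t_{i+1}-t_i\ge m$. This is \eqref{gap}.
\end{proof}

\begin{remark}
Both conditions hold when $t_\rho<m$. This includes every $G$ for which $A_{m-1}$ induces a nonsingular form on $\ker A_m$, since then all $t_i\le1$.

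The inequalities \eqref{sign} at level $j$ involve the $\tau_i$ only through their two sums over the even and over the odd $t_i>j$. They can therefore be decided by propagating at most $(2\rho+1)^2$ pairs of sums from $j=t_\rho$ down to $j=0$.
\end{remark}

When $C$ has full row rank, Rosenbrock strong linearizations offer almost no further freedom.

\begin{theorem}\label{thm:ros}
Suppose that $\rank C=n$.

\emph{(a)} A symmetric $G$ has a symmetric Rosenbrock strong linearization of size $n+s+r$ if and only if \eqref{size} and \eqref{gap} hold.

\emph{(b)} A Hermitian $G$ has a Hermitian Rosenbrock strong linearization of that size if and only if \eqref{size} holds and there is a constant nonsingular $\Gamma$ such that $\Gamma G$ is Hermitian and satisfies \eqref{sign}.
\end{theorem}

\begin{proof}
A Schur linearization of $\Gamma G$ is a Rosenbrock strong linearization of $G$: in Lemma~\ref{lem:basic}(b), replace $U$ by $(I_s\oplus\Gamma^{-1})U$. Also, $\Gamma G$ has the same $\rho$ and $t_i$ as $G$. By Theorem~\ref{thm:sym}, it remains to show that a structured Rosenbrock strong linearization $\LL$ of $G$ is congruent to a Schur linearization of some $\Gamma G$.

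By minimality, the ranges of the expansion coefficients of $G_{sp}$ span the range of $C$, and their kernels intersect in $\ker B$. These coefficients are self-adjoint for $\star$, so $\rank B=n$.

Write $U^{-1}=\mat{U_a&T_r}$ and $V^{-1}=\left[\begin{smallmatrix}V_a\\T_\ell\end{smallmatrix}\right]$, where $T_r$ has $n$ columns and $T_\ell$ has $n$ rows. Definition~\ref{def:lin}(b) gives
\[
L=U_aV_a+T_rPT_\ell,\qquad \cC V_0=T_rC,\qquad U_0\cB=BT_\ell.
\]
Thus $T_r$ and $T_\ell$ are constant, and both have rank $n$. Since $\cC=\cB^\star$, the matrices $T_r$ and $T_\ell^\star$ have the same range. After a congruence by a matrix $S\oplus I_r$, we have $T_\ell=\mat{I_n&0}$ and $T_r=\left[\begin{smallmatrix}\Gamma\\0\end{smallmatrix}\right]$ with $\Gamma$ nonsingular.

Partition $U_a=\left[\begin{smallmatrix}U_1\\U_2\end{smallmatrix}\right]$ and $V_a=\mat{V_1&V_2}$ accordingly. Then $U_2$ and $V_2$ are unimodular, and
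\[
L=\mat{U_1V_1+\Gamma P&U_1V_2\\U_2V_1&U_2V_2},\qquad \cC=\mat{\Gamma CV_0^{-1}\\0},\qquad \cB=\mat{U_0^{-1}B&0}.
\]
So $\LL$ is a Schur linearization of $\Gamma G$. The matrix $\Gamma G$ is structured, being a Schur complement of a principal block of $\LL$.
\end{proof}

\subsection{Symmetric and Hermitian strong linearizations}

For strong linearizations, the conditions \eqref{gap} and \eqref{sign} disappear. The proof uses a M\"obius transformation, a familiar device for matrix polynomials \cite{M4c}.

\begin{theorem}\label{thm:strong}
Let $G$ be symmetric or Hermitian, and let $s\ge(m-1)\rho$. Then $G$ has a structured strong linearization of size $n+s+r$ if and only if \eqref{size} holds.
\end{theorem}

\begin{proof}
Necessity follows from Lemma~\ref{lem:basic}(c). For sufficiency, choose a real $c$ smaller than all real zeros and poles of $G$. Put $\mu=1/(\lam-c)$ and
\[
\widehat G(\mu):=\mu^mG(c+1/\mu).
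\]
This matrix has the same structure as $G$. Its polynomial part has degree $m$, with leading coefficient $G(c)$ of rank $\rho$. It has no pole at $\mu=0$, and its finite poles correspond to those of $G$ with the same multiplicities.

By Corollary~\ref{cor:easy}, $\widehat G$ has a structured Schur linearization $\widehat\LL$ of size $n+s+r$. Let $\widehat\GG$ be its transfer function for the state matrix $\widehat H-\mu\widehat K$. By (F1), $\widehat H$ is nonsingular.

The pencil $\LL(\lam):=(\lam-c)\widehat\LL(1/(\lam-c))$ is structured. Its trailing block $(\lam-c)\widehat H-\widehat K$ has a nonsingular leading coefficient. For this state matrix $\LL$ is irreducible: at $\lam\ne c$ because $\widehat\LL$ is irreducible, and at $\lam=c$ because $\widehat K$ is nonsingular. Its transfer function satisfies
\[
\GG(\lam)=\mu^{-1}\widehat\GG(\mu),\qquad\text{while}\qquad G(\lam)=\mu^{-m}\widehat G(\mu).
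\]

We compare local Smith--McMillan forms. At a finite point $\lam\ne c$, the factor $\mu$ is a local unit. So the unimodular equivalence of $\widehat\GG$ and $I_s\oplus\widehat G$ shows that $\GG$ and $I_s\oplus G$ have the same local form. At $\lam=c$ the same conclusion is \eqref{inf} for $\widehat\LL$. Hence $\GG$ and $I_s\oplus G$ are unimodularly equivalent.

At infinity we have $\lam^{-1}\GG=(1-c/\lam)\widehat\GG(\mu)$ and $\lam^{-m}G=(1-c/\lam)^m\widehat G(\mu)$. A unimodular matrix in $\mu$ is biproper in $\lam$, so \eqref{inf} holds.

Finally, the congruence in the proof of Lemma~\ref{lem:shape} makes the $(3,1)$ and $(1,3)$ blocks of $\LL$ constant without changing $\GG$.
\end{proof}

\begin{example}\label{ex:diff}
Let $G=\diag(\lam^2,1)+\lam^{-1}I_2$. Then $m=r=\rank C=2$ and $(t_1,t_2)=(0,2)$, so \eqref{gap} fails. By Theorem~\ref{thm:ros}, $G$ has no symmetric Rosenbrock strong linearization of any size. However, the symmetric pencil
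\[
\left[\begin{array}{cccc|cc}
0&\lam&0&0&1&0\\ \lam&-1&0&0&0&0\\ 0&0&\lam+1&0&0&0\\ 0&0&0&0&0&1\\ \hline 1&0&0&0&-\lam&0\\ 0&0&0&1&0&-\lam
\end{array}\right]
\]
is a strong linearization of size $mn+r$. Indeed, its transfer function is $\left[\begin{smallmatrix}1/\lam&\lam\\ \lam&-1\end{smallmatrix}\right]\oplus\diag(\lam+1,1/\lam)$. This matrix has the same finite local forms as $I_2\oplus G$, and after division by $\lam$ its invariant orders at infinity are $0,0,0,2$. So parts (a) and (b) of Definition~\ref{def:lin}, which are described as equivalent in \cite{DA}, are not interchangeable.
\end{example}

\begin{example}
Let $G=\diag(\lam^2,1,\sigma)+G_{sp}$ be real symmetric, with $\sigma=\pm1$ and $G_{sp}$ strictly proper. Here $(t_1,t_2,t_3)=(0,2,2)$, so \eqref{gap} holds, and a complex symmetric Schur linearization exists for both signs. At $j=0$, condition \eqref{sign} reads $\omega(\tau_2+\tau_3)=1+\sigma$ for both $\omega=\pm1$. The other levels impose nothing. Thus a real symmetric Schur linearization exists exactly when $\sigma=-1$.
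\end{example}

\section{Recovery of eigenvectors and minimal bases}

The pencils constructed above retain the recovery of eigenvectors and the invariance of the Cauchy--Maslov index proved for the pencils of \cite{DA}. For a real symmetric matrix, this index is the sum, over the real poles $\lam_0$, of the number of eigenvalues tending to $+\infty$ as $\lam\downarrow\lam_0$ minus the corresponding number as $\lam\uparrow\lam_0$.

\begin{theorem}\label{thm:recover}
Let $\LL$ be a structured Schur linearization of $G$, or the pencil constructed in Theorem~\ref{thm:strong}. Let $\pi$ select the first $n$ entries of a vector.
\begin{itemize}
\item[(a)] If $G$ is regular and $\lam_0$ is a zero of $G$ that is not a pole, then $\pi$ maps $\ker\LL(\lam_0)$ isomorphically onto $\ker G(\lam_0)$.
\item[(b)] If $s=(m-1)\rho$, then $\pi$ maps every right minimal basis of $\LL$ to a right minimal basis of $G$, and the minimal indices coincide.
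\item[(c)] If $G$ and $\LL$ are real symmetric, then $\GG$ and $G$ have the same Cauchy--Maslov index.
\end{itemize}
\end{theorem}

\begin{proof}
The Schur complement in $\LL$ of its trailing block of size $s+r$ is $fG$. Here $f=1$ for a Schur linearization, and $f=(\lam-c)^{1-m}$ for the pencil of Theorem~\ref{thm:strong}. At $\lam_0$ this trailing block is nonsingular and $f$ is finite and nonzero. This proves (a).

In the same way, $\pi$ is an isomorphism between the rational null spaces. By Lemma~\ref{lem:basic}(c), the image of a minimal basis of $\LL$ is a polynomial basis of order at most $\sum\kappa_i'=\sum\kappa_i$. So it is minimal and no degree drops. This proves (b).

The matrices $\GG$ and $G$ have the same finite poles. Near each real pole, $\GG-(fG\oplus0)$ is bounded, and $f$ is analytic and positive. By Weyl's inequalities, the numbers of eigenvalues tending to $+\infty$ from either side are the same for $\GG$ and $G$. This proves (c).
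\end{proof}

For larger $s$, the Schur linearizations of Theorem~\ref{thm:local} still determine the minimal indices of $G$. Prescribe nondecreasing shifts $h_i$ and subtract them from the ordered minimal indices of $\LL$.

\medskip
\noindent\textbf{Conclusion.} For all eight structures, we have replaced the hypothesis ``$m$ odd or $A_m$ nonsingular'' by necessary and sufficient conditions. These cover structured Schur linearizations of every size, and structured strong linearizations of every size at least $n+(m-1)\rho+r$. In the same range of sizes they decide the existence of structured Rosenbrock strong linearizations for skew-symmetric, $T$-even and $T$-odd matrices. For the other structures they do so when $\rank C=n$. The Rosenbrock problem for those structures remains open when $0<\rank C<n$ and the gap or sign condition fails. Our constructions use canonical forms, so unlike Fiedler-like pencils they require arithmetic on the coefficients.

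\appendix
\section{The proof of Lemma~\ref{lem:rep}}\label{app}

\begin{proof}
\emph{Necessity.} Let $\Phi-X^\sharp\Psi X$ be strictly proper, and let $j\ge0$. Restrict to the coordinates of $\Phi_j$, and move the entries of $\Psi$ of degree less than $j$ into the remainder. This gives
\[
\Phi_j-R=Y^\sharp\Psi_jY,\qquad Y\text{ proper},\qquad R=O(\lam^{j-1}).
\]
In particular, $\Phi_j^{-1}R$ is strictly proper.

In case (a), if $w_j=0$ then $Y$ is square and
\[
\det\Phi_j\,\det(I-\Phi_j^{-1}R)=(\det Y)^2\det\Psi_j.
\]
Comparing degrees gives the congruence modulo $2$.

In case (b), let $\lam$ be real with $|\lam|$ large and with sign $\omega$. All eigenvalues of $\Phi_j(\lam)$ have modulus at least $|\lam|^j>\|R(\lam)\|$. So $Y(\lam)^*\Psi_j(\lam)Y(\lam)$ has the inertia of $\Phi_j(\omega)$. Therefore $\Phi_j(\omega)$ has no more positive eigenvalues, and no more negative eigenvalues, than $\Psi_j(\omega)$. These two inequalities together are the asserted one.

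\emph{Sufficiency.} Besides permutations, we use two moves on diagonal matrices:
\begin{itemize}
\item[(i)] replace an entry $\sigma\lam^{k+2}$ by $\sigma\lam^k$;
\item[(ii)] replace $\lam^{k+1}D_0$ by $\lam^kD_0$, where $D_0=I_2$ in case (a) and $D_0=\diag(1,-1)$ in case (b).
\end{itemize}
Each move produces a matrix that is $\preceq$ the previous one. For (i), use the factor $\lam^{-1}$. For (ii), note that $D_0$ is congruent to $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, and use $\diag(1,\lam^{-1})$. The moves preserve the size and the parity of the degree of the determinant. In case (b) they also preserve the signatures at $\lam=\pm1$.

We show by descending induction on $j\ge0$ that moves transform $\Psi_j$ into $\Phi_j\oplus R_j$, where every diagonal entry of $R_j$ has degree $j$ or $j+1$. For large $j$ all these matrices are empty.

Assume the claim for $j+1$, and apply those moves to the part $\Psi_{j+1}$ of $\Psi_j$. Leave $\Phi_{j+1}$ untouched. Apply (i) to the other entries of degree $j+2$. Then apply (ii) as long as possible to the other entries of degree $j+1$. We obtain
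\[
\Phi_{j+1}\oplus\lam^{j+1}D'\oplus\lam^jD,
\]
where $|D'|\le1$ in case (a), and $D'$ is definite or empty in case (b). Write $\Phi_j=\Phi_{j+1}\oplus\lam^jF$. Then
\[
w_j=|D'|+|D|-|F|.
\]
It suffices to show that $F$ is a principal submatrix of $D$, up to a permutation.

In case (a) we need $|D|\ge|F|$. This can fail only if $w_j=0$ and $|D'|=1$. But then
\[
\deg\det\Psi_j-\deg\det\Phi_j\equiv(j+1)+j(|D|-|F|)=1\pmod2,
\]
contrary to the hypothesis.

In case (b),
\[
\sig\Psi_j(\omega)-\sig\Phi_j(\omega)=\omega^j(\omega\sig D'+\sig D-\sig F).
\]
The maximum modulus of this number over $\omega=\pm1$ is $|D'|+|\sig D-\sig F|$. So the hypothesis gives $|\sig D-\sig F|\le|D|-|F|$. Hence $D$ has at least as many entries of each sign as $F$.

This completes the induction. For $j=0$ it yields $\Phi\preceq\Phi_0\preceq\Psi_0\preceq\Psi$.
\end{proof}

\end{document}
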